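# The Price of Policy Conditioning: From a Log-Log Law to Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear functional critic represents the value functions of all policies with one weight vector. We ask how large such a critic must be if its features are chosen before the environment is known. Fix $S\ge2$ states and $A\ge2$ actions, let $D=S(A-1)$, and let $H=(1-\gamma)^{-1}$ grow. We first show that the optimal weight norm is $\Theta(H(\log\log H)^D)$, attained by Fourier features of smoothed policy logits. At a small fixed relative error, the optimal number of features lies between $(\log\log H)^{2D}$ and $(\log\log H)^{2D+1}$, up to constants. We next show that Bellman completeness across policies is doubly exponentially more expensive. We determine its exact exponent for every communicating MDP. Generically it requires $\Theta(H^D)$ features, even if the MDP is known. For features shared by all MDPs, this cost persists without target clipping. Finally, we show that restricting the weights to a suitable convex set makes the cost polylogarithmic in $H$.

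## 1 Introduction

A **functional critic** takes the policy as an input, so that one critic can serve many actors. Bai et al. (2025) analyze such critics under the representation
$$Q^\pi(s,a)=\langle\phi^\pi(s,a),\xi^\star\rangle,\qquad \|\phi^\pi(s,a)\|_2\le1,\quad\|\xi^\star\|_2\le L,$$
where $\xi^\star\in\mathbb R^d$ does not depend on $\pi$. They also assume that each clipped Bellman backup is approximately represented by one weight vector for all policies. Their analysis takes $d$ and $L$ as given. We ask how small these parameters can be.

**Realizability.** For a known MDP, the single feature $Q^\pi/H$ suffices. The question has content when the features must work for every MDP on the given state and action spaces. An ordinary critic then needs $SA$ features at any horizon. A functional critic must also describe how values vary with the policy, and an action of probability $1/H$ can change the value by order $H$. Gridding log-probabilities gives $O((\log H)^D)$ features. We show that this can be improved exponentially, but that the dependence on $H$ cannot be removed.

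**Completeness.** A complete class must contain the backups of all its members, including those that are not value functions. Its cost depends sharply on which members are included.

**Contributions.** We prove three groups of results.

1. **A log-log law.** We determine the optimal weight norm up to constants, and the optimal dimension up to one factor of $\log\log H$ (Theorem 1).
2. **The exact cost of completeness.** We find its exponent for every communicating MDP, and also for features shared by all MDPs without clipping (Theorems 2 and 3).
3. **An intermediate regime.** Completeness on a convex set of weights has polylogarithmic cost (Theorem 4).

The table gives the orders for fixed $S$, $A$ and small fixed accuracy.

| Requirement | Features may depend on the MDP | Number of features |
|---|---|---|
| Realizability | no | $(\log\log H)^{2D}$ to $(\log\log H)^{2D+1}$ |
| Completeness on a convex set | no | $\log H$ to $(\log H)^{(S+4)D}$ |
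| Completeness without clipping | no | $H^D$ |
| Completeness with clipping | yes | $H^{D(M)}$, generically $H^D$ |

## 2 Preliminaries

**MDPs.** Let $\mathcal S=\{1,\dots,S\}$, $\mathcal A=\{0,\dots,A-1\}$ and $\mathcal Z=\mathcal S\times\mathcal A$, with $S,A,H\ge2$. The set $\Pi$ of stationary stochastic policies has dimension $D$. An MDP $M=(p,r)$ has rewards in $[0,1]$. For a function $f$ on $\Pi\times\mathcal Z$, define
$$(Pf)(\pi,z)=\sum_{s',a'}p(s'|z)\pi(a'|s')f(\pi,s',a'),\qquad \mathcal T_Mf=r+\gamma Pf.$$
The fixed point of $\mathcal T_M$ is $Q_M^\pi(z)$. Norms and distances of such functions are uniform. The map $\operatorname{clip}$ truncates values to $[0,H]$. Positive constants $c,C$ depend only on $S,A$ unless stated otherwise.

**Feature maps.** A feature map sends $(\pi,z)$ to a vector $\phi^\pi(z)$ in the unit ball of a nonzero Hilbert space. Its critics form the linear space $W$ of functions $\langle\phi^\pi(z),\xi\rangle$.

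**Definition 1 (Universal features).** A feature map is *$(\epsilon,L)$-universal* if every MDP $M$ has a weight vector with $\|\xi_M\|_2\le L$ and
$$|Q_M^\pi(z)-\langle\phi^\pi(z),\xi_M\rangle|\le\epsilon H\qquad\text{for all }\pi,z.$$
Let $L_\epsilon$ be the infimum of such $L$, with no restriction on dimension. Let $d_\epsilon$ be the least dimension, with no restriction on $L$.

**Definition 2 (Completeness).** A set $\mathcal K\subseteq W$ containing $0$ is *$E$-complete for $M$* if $\operatorname{dist}(\mathcal T_M\operatorname{clip}f,\mathcal K)\le E$ for all $f\in\mathcal K$.

The case $\mathcal K=W$ is the completeness assumption of Bai et al. For $0\le f\le H$, completeness gives
$$\operatorname{dist}(\mathcal T_Mf,\mathcal K)\le\gamma\operatorname{dist}(f,\mathcal K)+E.\tag{1}$$
It therefore implies realizability with error $EH$, so $E$ and $\epsilon$ measure accuracy on the same scale.

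## 3 Universal Functional Critics

Proofs for this section are in Appendix A.

### 3.1 Value Functions in Smoothed Logits

Set $\delta=1/(4AH)$ and $R=\log(1+1/\delta)$. Encode a policy by
$$\theta_{s,a}(\pi)=\log\frac{\pi(a|s)+\delta}{\pi(0|s)+\delta}\qquad(a\ge1),$$
so that $\theta(\pi)\in[-R,R]^D$. For $\nu\in\mathcal A^{\mathcal S}$, let $m_\nu\in\{0,1\}^D$ have entries $\mathbf 1\{\nu_s=a\}$, and put
$$\sigma_\nu(\theta;b)=\frac{\exp(\langle m_\nu,\theta\rangle+b_\nu)}{\sum_{\nu'}\exp(\langle m_{\nu'},\theta\rangle+b_{\nu'})}.$$

**Lemma 1 (Softmax form).** For every MDP there are numbers $|b_\nu|\le SR$ and $|q_\nu(z)|\le5H$ such that
$$Q^\pi(z)=\sum_\nu q_\nu(z)\,\sigma_\nu(\theta(\pi);b)\qquad\text{for all }\pi,z.$$

The identity is exact, including at deterministic policies. The MDP affects the offsets and coefficients, but not the slopes $m_\nu$. This allows one frequency distribution to serve all MDPs.

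**Lemma 2 (Common Fourier envelope).** There is a positive function $w$ on $\mathbb R^D$ with
$$\int w\le C(\log R)^D,\qquad\int|\omega|\,w(\omega)\,d\omega\le CR\int w,$$
such that every $\sigma_\nu(\cdot;b)$ agrees on $[-R,R]^D$ with a smooth, compactly supported $f$ satisfying $|\hat f|\le w$.

### 3.2 The Log-Log Law

**Theorem 1 (Size of universal critics).** Let $H\ge16$ and $\ell=\log\log H$.

**(a)** We have $L_0\le CH\ell^D$. For $0<\epsilon<1$, there is an $(\epsilon,CH\ell^D)$-universal feature map, smooth in $\pi$, of dimension at most
$$C\epsilon^{-2}\ell^{2D}\big(\ell+\log(1/\epsilon)\big).$$

**(b)** Fix $0\le\epsilon<2^{-D}$. For all sufficiently large $H$,
$$L_\epsilon\ge c_\epsilon H\ell^D,\qquad d_\epsilon\ge c_\epsilon\ell^{2D}.$$

**(c)** If $S\ge3$, part (b) holds for every fixed $\epsilon<1/2$ with $D$ replaced by $\lfloor(S-1)/2\rfloor$.

The lower bounds also hold if all transition probabilities are required to be positive.

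Thus each degree of freedom of the policy costs exactly one factor of $\log\log H$ in the norm. The range in (c) is best possible, since the constant $H/2$ has relative error $1/2$.

**Remark (Tracking a moving actor).** Use the exact features constructed for (a), which have unit norm. For any sequence $(\pi_t,z_t)$, start from $\xi_1=0$ and update $\xi_{t+1}=\xi_t+e_t\phi^{\pi_t}(z_t)$, where $e_t=Q^{\pi_t}(z_t)-\langle\phi^{\pi_t}(z_t),\xi_t\rangle$. Each step decreases $\|\xi_t-\xi_M\|_2^2$ by $e_t^2$. Given exact value feedback, we therefore have $\sum_t(e_t/H)^2\le C\ell^{2D}$, however the actor moves.

## 4 Bellman Completeness across Policies

Proofs for this section are in Appendix B.

### 4.1 The Exponent of a Known MDP

A partition of $\mathcal Z$ is a *bisimulation for $\pi$* if $r$ and all functions $P\mathbf 1_B(\pi,\cdot)$, for blocks $B$, are constant on each block. Let $\mathcal C_M$ be the coarsest partition that is a bisimulation for every policy. Define
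$$K^\pi(z,B)=P\mathbf 1_B(\pi,z)\quad(B\in\mathcal C_M),\qquad D(M)=\dim\{K^\pi:\pi\in\Pi\}.$$
The last set is an affine image of $\Pi$. An MDP is *communicating* if fully supported policies induce irreducible chains. A communicating MDP with distinct rewards has singleton blocks and $D(M)=D$.

**Theorem 2 (Exact completeness exponent).** For every communicating $M=(p,r)$ there are $c,C,E_0>0$, independent of $H$, with the following property. For $0<E\le E_0$, the least dimension $d$ of a feature map whose space $W$ is $E$-complete for $M$ satisfies
$$c(H/E)^{D(M)}\le d\le C(H/E)^{D(M)}.$$
Finitely many exactly complete features exist if and only if $D(M)=0$. In that case $Q^\pi$ does not depend on $\pi$.

The upper bound is a lookup table over the matrices $K^\pi$. The lower bound is local, so it holds for every policy class with nonempty interior.

**Remark (Order of quantifiers).** Theorem 2 concerns a backup weight shared by all policies. Bai et al. note that their evaluation theorem needs completeness only at the policy being evaluated. Theorem 2 does not restrict that weaker condition.

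### 4.2 Removing Clipping and Constraining the Weights

The proof of Theorem 2 uses clipped critics with large weights. For features shared by all MDPs, the same cost arises without them.

**Theorem 3 (Completeness without clipping).** Let $0<E\le1/20$. Require only that $\operatorname{dist}(\mathcal T_Mf,W)\le E$ for every MDP $M$ and every $f\in W$ with $0\le f\le H$. The least dimension of such a $W$ is $\Theta((H/E)^D)$.

The cost falls when the set of critics is restricted further.

**Theorem 4 (Completeness on a convex set).** Let $0<E\le1/8$. Let $d$ be the least dimension of a space $W$ containing a convex set that is $E$-complete for every MDP. For all sufficiently large $H$,
$$c\log H\le d\le C\big(\log(H/E)\big)^{(S+4)D}.$$

## 5 Related Work

### 5.1 Policy-Conditioned Value Functions

Harb et al. (2020) and Faccio et al. (2021) developed critics that take a policy as input. The linear model studied here is due to Bai et al. (2025). We know of no earlier determination of its size. Bellemare et al. (2019) study state features for a fixed MDP, with a separate weight vector for each policy.

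The determinant expansion behind Lemma 1 is known; see Attia and Oliu-Barton (2019). We apply it to a signed modification of the MDP, which confines all policies to a box of side $O(\log H)$ without error. Stability under multiplicative perturbations, which underlies the logarithmic grid mentioned in the introduction, appears in Solan (2003).

### 5.2 Factorization Norms and Approximate Rank

The quantity $L_0$ is the $\gamma_2$ factorization norm of the matrix of values, with rows $(\pi,z)$ and columns $M$. Matoušek, Nikolov and Talwar (2020) and Nikolov (2017) obtain $\log^Dn$ bounds on this norm for boxes and polytopes on $n$ points. Lemma 2 is a smoothed, continuous counterpart. It uses the standard divergence-theorem estimate for polytopes (see Brandolini, Colzani and Travaglini, 1997). The sampling step follows Rahimi and Recht (2007).

Our lower bounds embed comparisons in MDPs and apply the classical Hilbert-matrix witness. The remaining factor of $\ell$ parallels the gap between $\log^2n$ and $\log^3n$ in the bounds of Alon et al. (2013) for the approximate rank of the greater-than matrix.

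### 5.3 Completeness

Chen and Jiang (2019) relate completeness of piecewise-constant classes to bisimulation. Theorem 2 is quantitative and covers arbitrary linear spaces of functional critics. Chen, Clarke and Maguluri (2023) analyze clipped targets and measure approximation error over bounded critics, which motivates Theorem 3. Our proofs use the majority argument of Baker and Pixley (1975) and a Fourier bound of Chattopadhyay et al. (2018).

## 6 Conclusion

A linear critic can represent all policies at a cost polynomial in $\log\log H$. Making its whole span Bellman complete costs as much as tabulating the induced chains. These results concern representation at fixed $S,A$, and their constants are large. Three questions remain:

- **Exact dimension.** Can the gap of one factor of $\log\log H$ in Theorem 1 be closed?
- **Coarse accuracy.** What is the optimal exponent for $2^{-D}\le\epsilon<1/2$?
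- **Constrained critics.** What is the sharp exponent in Theorem 4, and can the convex set admit efficient projection?

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Put $\tilde\pi=(\pi+\delta)/(1+A\delta)$ and
$$\tilde p(\cdot|s,a)=(1+A\delta)p(\cdot|s,a)-\delta\sum_{a'}p(\cdot|s,a').$$
Define $\tilde r$ from $r$ in the same way. At each state, the $\tilde\pi$-average of $(\tilde p,\tilde r)$ equals the $\pi$-average of $(p,r)$. The rows of $\tilde p$ may have negative entries, but
$$\gamma\|\tilde p(\cdot|s,a)\|_1\le\gamma(1+2A\delta)\le1-\frac1{2H},\qquad|\tilde r|\le2.$$

For $\nu\in\mathcal A^{\mathcal S}$, let $\tilde P_\nu$ and $\tilde r_\nu$ use action $\nu_s$ in row $s$. The matrix $I-t\gamma\tilde P_\nu$ is invertible for $t\in[0,1]$, so $c_\nu=\det(I-\gamma\tilde P_\nu)>0$. The eigenvalues of $I-\gamma\tilde P_\nu$ have moduli in $[1/(2H),2]$. Hence $b_\nu=\log c_\nu$ satisfies $|b_\nu|\le SR$. Also, $v_\nu=(I-\gamma\tilde P_\nu)^{-1}\tilde r_\nu$ has entries at most $4H$ in absolute value.

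Apply Cramer's rule to the Bellman equation for $V^\pi$, and expand both determinants by linearity in each row:
$$V^\pi(s)=\frac{\sum_\nu c_\nu v_\nu(s)\prod_{s'}\tilde\pi(\nu_{s'}|s')}{\sum_\nu c_\nu\prod_{s'}\tilde\pi(\nu_{s'}|s')}=\sum_\nu v_\nu(s)\sigma_\nu(\theta(\pi);b).$$
Take $q_\nu(z)=r(z)+\gamma\sum_sp(s|z)v_\nu(s)$. ∎

### A.2 Proof of Lemma 2

Write $\hat f(\omega)=\int f(\theta)e^{-i\langle\omega,\theta\rangle}d\theta$.

**Step 1: a mixture of polytopes.** Let $Z$ have a fixed smooth density supported in $[-1,1]^D$. Put
$$f(\theta)=\sigma_\nu(\theta;b)\,\Pr\big(\theta\in Z+[-R-1,R+1]^D\big).$$
This agrees with $\sigma_\nu$ on $[-R,R]^D$. By the Gumbel-max identity, $\sigma_\nu(\theta;b)$ is the probability that $\nu$ maximizes $\langle m_{\nu'},\theta\rangle+b_{\nu'}+G_{\nu'}$ over $\nu'$, where the $G_{\nu'}$ are independent standard Gumbel variables.

Taking these independent of $Z$, we see that $f$ is the expected indicator of a random convex polytope. Its diameter is at most $R'=(2R+2)\sqrt D$. Its defining inequalities have normals in a fixed finite set $\mathcal N$, consisting of the coordinate vectors and the nonzero differences of the $m_\nu$.

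**Step 2: a bound for these polytopes.** A *flag* is a chain $V_0\subset\dots\subset V_k$ in which $\dim V_j=j$ and each $V_j$ is an intersection of hyperplanes $n^\perp$, $n\in\mathcal N$. The empty intersection is $\mathbb R^D$. Write $\omega_V$ for the projection of $\omega$ onto $V$.

For a $k$-dimensional face $F$ parallel to $V$, let $I_F=\int_Fe^{-i\langle\omega,\theta\rangle}$. We claim that
$$|I_F|\le2^k\sum_{\text{flags ending at }V}\ \prod_{j=1}^k\min\{R',|\omega_{V_j}|^{-1}\}.\tag{2}$$
The case $k=0$ is immediate. If $|\omega_V|\le1/R'$, the sum is nonempty and each product equals $(R')^k$, which bounds the volume of $F$. Otherwise, the divergence theorem on $F$ gives
$$|I_F|\le|\omega_V|^{-1}\sum_{F'\text{ a facet of }F}|I_{F'}|.$$
At most two facets have any given direction, so induction proves (2).

For each full flag, choose an orthonormal basis with $e_j\in V_j$. Polytopes with empty interior contribute nothing to $\hat f$. Hence
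$$|\hat f(\omega)|\le w_0(\omega):=2^D\sum_{\text{full flags}}\ \prod_{j=1}^D\min\{R',|\langle e_j,\omega\rangle|^{-1}\}.$$
Integrating each product in its own basis gives
$$\int_{|\omega|\le R}w_0\le C\big(2+2\log(RR')\big)^D\le C(\log R)^D.$$

**Step 3: high frequencies.** Every derivative of $\sigma_\nu$ is a fixed polynomial in the $\sigma_{\nu'}$, so it is bounded uniformly in $b$. Therefore $|\omega|^{2D}|\hat f(\omega)|\le\|\Delta^Df\|_{L^1}\le C_1R^D$.

Set $w=w_0$ for $|\omega|\le R$ and $w=C_1R^D|\omega|^{-2D}$ elsewhere. The outer part has a positive integral independent of $R$. Since $D\ge2$, its first moment is at most $CR$. Both required bounds follow. ∎

### A.3 Proof of Theorem 1(a)

**Exact features.** Let $\mu$ have density $w/\int w$, and put $u(\omega,\theta)=(\cos\langle\omega,\theta\rangle,\sin\langle\omega,\theta\rangle)$. Since $\log R\le C\ell$, Lemma 2 and Fourier inversion give functions $g_{b,\nu}$ with $|g_{b,\nu}|\le G:=C\ell^D$ and
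$$\sigma_\nu(\theta;b)=\mathbb E_{\omega\sim\mu}\langle g_{b,\nu}(\omega),u(\omega,\theta)\rangle\qquad\text{on }[-R,R]^D.\tag{3}$$
Use one copy of $L^2(\mu;\mathbb R^2)$ for each $z$. Let $\phi^\pi(z)$ equal $u(\cdot,\theta(\pi))$ in copy $z$ and zero elsewhere. Let copy $z$ of $\xi_M$ be $\sum_\nu q_\nu(z)g_{b,\nu}$. By Lemma 1 the representation is exact, and $\|\xi_M\|_2\le CHG$.

**Finitely many features.** Put $\epsilon'=\epsilon/(15A^S)$. Take nets of the boxes containing $\theta$ and $b$, with mesh $\epsilon'/(C_2GR)$ for a large constant $C_2$. Their product has log-cardinality at most $C(\ell+\log(1/\epsilon))$.

Draw $k=\lceil C\epsilon^{-2}G^2(\ell+\log(1/\epsilon))\rceil$ independent frequencies from $\mu$. By Hoeffding's and Markov's inequalities, with positive probability both of the following hold:

- The empirical version of (3) has error at most $\epsilon'$ for every $\nu$ and every net point.
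- The frequencies satisfy $k^{-1}\sum_j|\omega_j|\le CR$.

Fix such a sample. The empirical functions are $CGR$-Lipschitz in $\theta$, and $\sigma_\nu$ is $C$-Lipschitz in $(\theta,b)$. If $b'$ is the net point nearest to $b$, the empirical function for $b'$ thus approximates $\sigma_\nu(\cdot;b)$ within $3\epsilon'$ on the whole box.

Repeat the exact construction with the empirical measure and $g_{b',\nu}$. The dimension is at most $2kSA$, the norm bound is unchanged, and the error is at most $15HA^S\epsilon'=\epsilon H$. ∎

### A.4 Proof of Theorem 1(b) and (c)

**Lemma 3 (Embedded comparisons).** Let $n\ge3$, $\epsilon\le1$ and $f:\{0,1\}^m\to\{0,1\}$. Suppose there are a state $s_0$, policies $\pi_i$ and MDPs $M_j$, indexed by $i,j\in\{1,\dots,n\}^m$, such that
$$\big|V_{M_j}^{\pi_i}(s_0)/H-f(y)\big|\le\tau,\qquad y_k=\mathbf 1\{i_k>j_k\},$$
whenever $i_k\ne j_k$ for all $k$. Put $\kappa=|\sum_y(-1)^{|y|}f(y)|-2^m(\epsilon+\tau)$. If $\kappa>0$, then
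$$\min\{L_\epsilon/H,\ 2\sqrt{d_\epsilon}\}\ge\kappa\Big(\frac{\log n-1}{4}\Big)^m.$$

*Proof.* Given universal features, define
$$F_{ij}=H^{-1}\Big\langle\sum_a\pi_i(a|s_0)\phi^{\pi_i}(s_0,a),\ \xi_{M_j}\Big\rangle.$$
This factorization bounds the trace norm of $F$ by $n^mL/H$. In dimension $d$, the trace norm is also at most $\sqrt d\,\|F\|_{\rm Frob}\le2n^m\sqrt d$.

Let $T$ be the $n\times n$ matrix with off-diagonal entries $1/(u-v)$ and zero diagonal. Hilbert's inequality gives $\|T\|_{\rm op}\le4$. Its positive entries sum to $nh$ and its negative entries to $-nh$, where $h=\sum_{k=2}^n1/k\ge\log n-1$. Grouping entries by $y$ gives
$$\kappa(nh)^m\le|\langle F,T^{\otimes m}\rangle|\le4^m\|F\|_{\rm tr}.\qquad∎$$

**A cycle for (b).** Index the $m=D$ coordinates by pairs $(s,a)$ with $a\ge1$. Fix $B\ge2$. Put $B_s=B$ for $s<S$ and $B_S=B^n$, where $n$ is the largest integer with $AB^{n^2}\le\sqrt{H-1}$.

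Policy $\pi_i$ plays action $a\ge1$ at $s$ with probability $B_s^{i_{s,a}}/\sqrt{H-1}$. In $M_j$, that action moves to the next state of the cycle $1\to\dots\to S\to1$ with probability $B_s^{-j_{s,a}}/\sqrt{H-1}$, and otherwise stays. Action $0$ always stays. The reward is $\mathbf 1\{s=S\}$.

Write $v_s=V(s)/H$ and $t_s=\sum_{a\ge1}B_s^{i_{s,a}-j_{s,a}}$. The Bellman equations are $(1+t_s)v_s=\mathbf 1\{s=S\}+t_sv_{s+1}$, with $v_{S+1}=v_1$. Hence
$$v_1=\frac{g}{1+t_S(1-g)},\qquad g=\prod_{s<S}\frac{t_s}{1+t_s}.$$
Group the bits $y_{s,a}$ into blocks by state. There are three cases.

- If some block $s<S$ is zero, then $v_1\le g\le t_s\le A/B$.
- If block $S$ is nonzero, then $t_S\ge B^n$ and $1-g\ge(1+t_1)^{-1}\ge(AB^{n-1})^{-1}$. Again $v_1\le A/B$.
- Otherwise, $g\ge1-S/B$ and $t_S\le A/B$, so $v_1\ge1-(S+A)/B$.

Let $f$ indicate the third case. Its alternating sum factors over blocks and equals $(-1)^{S-1}$. Lemma 3 applies with $\tau=(S+A)/B$, and $\kappa>0$ for a large constant $B$. Since $\log n-1\ge\ell/3$ for large $H$, part (b) follows.

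**A parity chain for (c).** Let $m=\lfloor(S-1)/2\rfloor$. Use an initial state $(1,0)$ and states $(k,x)$ with $2\le k\le m+1$ and $x\in\{0,1\}$. Let $n$ be the largest integer with $B^{n+1}\le H$.

At $(k,x)$ with $k\le m$, policy $\pi_i$ plays action $1$ with probability $B^{i_k-n-1}$ and action $0$ otherwise. Action $1$ moves to $(k+1,1-x)$. Action $0$ moves to $(k+1,x)$ with probability $B^{j_k-n-1}$. All other transitions are self-loops. The reward is the indicator of $(m+1,1)$.

At layer $k$, the bit $x$ changes by $y_k$ modulo 2, except with probability at most $2/B$. The expected time to reach the last layer is at most $mB^n$, so discounting reduces the normalized value by at most $m/B$. Lemma 3 thus applies to parity with $\tau=3m/B$. The alternating sum of parity has magnitude $2^{m-1}$, which proves (c) for large constant $B$.

In both constructions, continuity lets us make all transition probabilities positive at an arbitrarily small cost in $\tau$. ∎

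## Appendix B: Proofs for Section 4

Put $\rho(g)=\operatorname{dist}(g,W)$, which is a seminorm. Let $\eta=2E/(\gamma H)$, so that $2E/H\le\eta\le4E/H\le2E$. We use the fact that a subspace of $\mathbb R^n$ meeting every open orthant is all of $\mathbb R^n$.

### B.1 Proof of Theorem 2

In this subsection, constants may depend on $(p,r)$.

**Upper bound.** Divide $\{K^\pi\}$ into at most $C(H/E)^{D(M)}$ cells on which each entry varies by at most $E/(HSA)$. Let $W$ contain the functions that depend only on the cell of $K^\pi$ and the block of $z$. Clipping preserves $W$. The backup of a clipped member varies by at most $E$ on each cell and block, so $W$ is $E$-complete.

If $D(M)=0$, one cell gives exact completeness. Then $Q\in W$, so $Q^\pi$ is independent of $\pi$.

**Two rules.** For the lower bound, assume $D(M)\ge1$, which implies $r\not\equiv0$. Write $[f]$ for truncation to $[0,1]$. For $f\in W$,
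$$P[f]=\frac{\mathcal T_M\operatorname{clip}(Hf)-\mathcal T_M0}{\gamma H},\qquad\text{so}\quad\rho(P[f])\le\eta.\tag{4}$$
This yields two rules.

- **(R1)** If $0\le u\le1$, then $\rho(Pu)\le\rho(u)+\eta$.
- **(R2)** If $\rho(g)<\inf|g|$, then $\rho(P\mathbf 1_{\{g>0\}})\le\eta$.

For (R1), truncation and $P$ are nonexpansive. For (R2), apply (4) to a large multiple of an approximant of $g$. Both rules remain valid after restricting all functions to any set of policies.

Choose a fully supported $\pi_0$ such that each equality $P\mathbf 1_B(\pi_0,z)=P\mathbf 1_B(\pi_0,z')$, for $B\subseteq\mathcal Z$, holds only if it holds for all policies. This excludes finitely many proper affine subspaces. Restrict to a compact neighborhood $U$ of $\pi_0$ consisting of fully supported policies. We shrink $U$ and $E_0$ finitely often, in ways depending only on $(p,r)$.

**Step 1: recovering the quotient.** We have $\rho(r)\le E$. By (R1), $g=\sum_{k=0}^{SA}P^kr$ satisfies $\rho(g)\le CE$. Irreducibility gives $g\ge c$ on $U\times\mathcal Z$. Thus (R2) gives $\rho(1)\le\eta$.

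Start from $\mathcal C_0=\{\mathcal Z\}$. Let $\mathcal C_{k+1}$ consist of the joint level sets of $r$ and the functions $P\mathbf 1_B(\pi_0,\cdot)$, $B\in\mathcal C_k$. By induction, each partition refines its predecessor and is refined by every bisimulation for $\pi_0$. The sequence therefore stops at the coarsest such bisimulation, which is $\mathcal C_M$ by the choice of $\pi_0$.

We claim that $\rho(P\mathbf 1_B)\le2\eta$ for every block at every stage. This holds for $\mathcal C_0$. Given it for $\mathcal C_k$, choose a linear combination $g$ of $r$ and these $P\mathbf 1_B$ whose level sets at $\pi_0$ are exactly $\mathcal C_{k+1}$.

Place thresholds $t$ below, between and above the values of $g(\pi_0,\cdot)$. After shrinking $U$, we have $|g-t|\ge c$, with sign independent of $\pi$. Since $\rho(g-t)\le CE$, (R2) applies at each threshold. Subtracting the results for consecutive thresholds proves the claim.

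**Step 2: separating two policies.** Group the elements of $\mathcal Z$ into classes with equal rows of $K^{\pi_0}$. These rows are equal for every policy. Choose a basis of $\mathbb R^{\mathcal C_M}$ such that, for each basis vector $\alpha$, the function $h_\alpha(\pi,z)=(K^\pi\alpha)(z)$ separates the classes at $\pi_0$. A generic basis has this property.

Shrink $U$ so that, for each $\alpha$, the ranges of $h_\alpha$ on different classes lie in intervals separated by at least some $c\in(0,1)$. Step 1 gives $\rho(h_\alpha-t)\le C_1\eta$ whenever $|t|\le\|h_\alpha\|+1$.

Suppose $\pi,\pi'\in U$ and some entries of $K^\pi$ and $K^{\pi'}$ differ by at least $C_2\eta$, where $C_2$ is large. After possibly exchanging the policies, there are a basis vector $\alpha$ and a class $Y$ with
$$h_\alpha(\pi,Y)-h_\alpha(\pi',Y)>2C_1\eta.$$
Restrict to these two policies. Apply (R2) to $h_\alpha-t$ at the midpoint of the two displayed values, and at the points $c/2$ below and above the interval of $Y$. Subtracting gives
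$$\rho(P\mathbf 1_{\{\pi\}\times Y})\le2\eta,\qquad\rho(P\mathbf 1_{\{\pi'\}\times Y})\le2\eta.$$

By (R1), $u=\sum_{k=1}^{SA}P^k\mathbf 1_{\{\pi\}\times Y}$ has $\rho(u)\le C\eta$. It vanishes at $\pi'$, and irreducibility bounds it below by a positive constant on $\{\pi\}\times\mathcal Z$. Define $u'$ symmetrically. Approximating $\pm u\pm u'$ shows that $W$ realizes all four strict sign patterns on $\{\pi,\pi'\}$, simultaneously for all $z$.

**Step 3: from pairs to all patterns.** Choose a finite set $\Pi_0\subset U$ of at least $c\eta^{-D(M)}$ policies whose matrices are pairwise $C_2\eta$-separated. We show by induction on size that $W$ realizes every sign pattern on every subset of $\Pi_0$, simultaneously for all $z$. Step 2 handles pairs.

For a larger subset, omit each of three distinct policies in turn. Let $f_1,f_2,f_3\in W$ realize the three restricted patterns. For large $\lambda$, the function
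$$g=P[\lambda f_1]+P[\lambda f_2]+P[\lambda f_3]-\tfrac32$$
has the desired signs with margin $1/2$. Indeed, each of the three terms lies in $[0,1]$, and at every policy at least two equal the desired value $0$ or $1$. By (4), $\rho(g)\le9\eta/2<1/2$, so an approximant in $W$ has the same signs.

Thus $\dim W\ge|\Pi_0|$. Letting $E\to0$ excludes finite-dimensional exact completeness. ∎

### B.2 Proof of Theorem 3

The upper bound is the table of B.1, with cells in $\Pi$ and singleton blocks. For the lower bound, we show that $W$ approximates many orthogonal functions of the policy.

**Step 1: approximate invariance.** Taking $r\equiv1$ and $f=0$ gives $e\in W$ with $\|e-1\|\le E$. If $f\in W$ and $\|f\|\le1$, both functions $H(2e\pm f)/4$ take values in $[0,H]$. Subtracting their backups shows that, for every transition kernel,
$$\rho(Pf)\le2\eta\|f\|\qquad(f\in W).$$

Write $\bar f(s)=\sum_a\pi(a|s)f(\pi,s,a)$. For $B\subseteq\mathcal Z$ and $s\ne s'$, set
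$$N_{B,s,s'}f=\mathbf 1_B\cdot(\bar f(s)-\bar f(s')).$$
This is the difference of two operators $P$. The first sends $B$ to $s$ and its complement to $s'$, and the second sends everything to $s'$. Hence $\|N\|\le2$ and $\rho(Nf)\le4\eta\|f\|$ on $W$. Since $\eta\le1/10$, a product of two such operators satisfies
$$\rho(N'Nf)\le\big(8\eta+4\eta(2+4\eta)\big)\|f\|\le20\eta\|f\|.$$

**Step 2: multiplication by policy coordinates.** Let $B_1=\{1\}\times\mathcal A$ and $J=N_{B_1,1,2}$. Direct substitution gives
$$J^2=J,\qquad J\mathbf 1_{B_1}=\mathbf 1_{B_1},\qquad N_{B_1,s,s'}N_{\{(s,a)\},1,2}=\pi(a|s)J.$$
Let $x=(\pi(a|s))_{s,\,a\ge1}$. For $k\in\mathbb R^D$, put $Y=i\langle k,x\rangle J$. On the complexification $W_{\mathbb C}$,
$$\operatorname{dist}(Yf,W_{\mathbb C})\le\beta\|f\|,\qquad\beta=40\eta\|k\|_1.$$
As $J$ commutes with multiplication by functions of $\pi$, we have $e^{tY}=I-J+e^{it\langle k,x\rangle}J$. Its norm is at most $5$ for real $t$.

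**Step 3: following the flow.** Suppose $\beta\le10^{-3}$. Using the reward $\mathbf 1_{B_1}$, choose $f_0\in W$ within $E$ of $\mathbf 1_{B_1}$. Define $f_{j+1}=f_j+g_j/n$, where $g_j\in W_{\mathbb C}$ is within $\beta\|f_j\|$ of $Yf_j$. For large $n$, we have $\|f_{j+1}-e^{Y/n}f_j\|\le2\beta\|f_j\|/n$. Telescoping gives
$$\|f_j-e^{jY/n}f_0\|\le10\beta\max_{l<j}\|f_l\|\qquad(j\le n).$$
By induction $\|f_j\|\le6$. Therefore
$$\|f_n-e^{i\langle k,x\rangle}\mathbf 1_{B_1}\|\le0.06+5E<\tfrac12.$$

At least $c\eta^{-D}$ frequencies with $\beta\le10^{-3}$ give exponentials of period $1/A$ in each coordinate. They are orthonormal for the uniform measure on a sufficiently fine regular grid in $[0,1/A)^D$. Restrict $W_{\mathbb C}$ to that grid and to $z=(1,0)$. Each exponential has a projection onto this space of squared norm at least $3/4$. These squared norms sum to at most $\dim W$, which proves the bound. ∎

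### B.3 Proof of Theorem 4

Let $\mathcal F$ be the convex hull of the functions $\mathcal T_{M_1}\cdots\mathcal T_{M_k}0$, over all $k\ge0$ and all MDPs. These functions are discounted returns in time-varying environments. They take values in $[0,H]$, and every $\mathcal T_M$ maps $\mathcal F$ into itself.

**Upper bound: reduction to approximation.** Suppose every member of $\mathcal F$ is within $E/2$ of a finite-dimensional $W$. Then
$$\mathcal K=\{g\in W:\operatorname{dist}(g,\mathcal F)\le E/2\}$$
is convex and contains $0$. The clipped backup of any $g\in\mathcal K$ is within $E/2$ of $\mathcal F$, and every member of $\mathcal F$ is within $E/2$ of $\mathcal K$. So $\mathcal K$ is $E$-complete for every MDP.

It remains to approximate each $f=\mathcal T_{M_1}\cdots\mathcal T_{M_k}0$ within $E/2$. At a cost of $E/4$, truncate to $k\le n=\lceil H\log(4H/E)\rceil$.

We use the following theorem of Chattopadhyay et al. (2018), also stated in Forbes and Kelley (2018, Theorem 3.2).

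> If $F:\{\pm1\}^n\to\{0,1\}$, $n\ge2$, is computed by an ordered read-once branching program of width $w$, then $\sum_{|T|=j}|\hat F(T)|\le(C_0\log n)^{wj}$ for every $j$, where $C_0$ is an absolute constant.

Put $\Gamma=(C_0\log n)^{S+2}\ge1$. Given policies $\pi_{+1},\pi_{-1}$, consider a process that starts at $z$ and draws its $t$-th subsequent action from $\pi_{y_t}$. At each step it stops with probability $1-\gamma$, and then accepts with probability equal to the current reward. It rejects if it has not stopped after $k$ steps.

Fixing all randomness except $y$ gives a read-once program of width $S+2$ and length at most $n$. If the $y_t$ are independent with mean $\tau$, the process follows $\pi_\tau=\frac{1+\tau}2\pi_{+1}+\frac{1-\tau}2\pi_{-1}$ and accepts with probability $f(\pi_\tau,z)/H$. Averaging the Fourier expansions yields
$$f(\pi_\tau,z)=H\sum_jc_j\tau^j,\qquad|c_j|\le\Gamma^j.\tag{5}$$

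**Upper bound: the features.** Let $\delta'=E/(8AH^2)$ and $\tilde\pi=(\pi+\delta')/(1+A\delta')$. Coupling the two policies gives $|f(\pi,z)-f(\tilde\pi,z)|\le H^2A\delta'=E/8$.

Partition the logits of $\tilde\pi$ into cubes of side $1/(8\Gamma)$. There are at most $C(\Gamma\log(H/E))^D$ cubes. Choose a reference policy $\bar\pi$ in each. Within a cube, action probabilities differ by a factor of at most $e^{1/(4\Gamma)}$, so $|\tilde\pi-\bar\pi|\le\bar\pi/(2\Gamma)$ entrywise.

Hence $\pi_{\pm1}=\bar\pi\pm2\Gamma(\tilde\pi-\bar\pi)$ are policies, and $\tilde\pi=\pi_\tau$ at $\tau=1/(2\Gamma)$. By (5), the degree-$m$ Taylor polynomial of $f(\cdot,z)$ at $\bar\pi$ has error at most $H2^{-m}$ at $\tilde\pi$.

Take $m=\lceil\log_2(8H/E)\rceil$. Let $W$ consist of the functions that, for each $z$ and each cube, are polynomials in $\tilde\pi$ of degree at most $m$. The total error is at most $E/2$, and
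$$\dim W\le C(\Gamma\log(H/E))^D(m+1)^D\le C(\log(H/E))^{(S+4)D}.$$

**Lower bound.** By (1), every $\mathcal T_{M_1}\cdots\mathcal T_{M_k}0$ is within $EH\le H/8$ of $W$. Let $m$ be the largest integer with $420\cdot400^m\le H$. For $1\le i\le m$, let $\pi_i$ play action $1$ with probability $400^{-i}$ and action $0$ otherwise.

For $y\in\{1,2\}^m$, build a time-varying environment as follows. After one idle step, run stages $j=m,\dots,1$, where stage $j$ lasts $20\cdot400^j$ steps. During stage $j$, action $1$ moves to state $y_j$, other actions stay, and the reward is zero. These steps take at most $H/20$ time in total. Then freeze the state for $\lceil3H\rceil$ steps, with reward $\mathbf 1\{s=1\}$. Call the return $f_y$.

Under $\pi_i$, the last use of action $1$ during the stages falls in stage $i$, except with probability at most $e^{-20}+20/399<0.06$. The frozen period has normalized discounted mass at least $0.95(1-e^{-3})>0.9$. So $f_y(\pi_i,z)\ge0.84H$ if $y_i=1$, and $f_y(\pi_i,z)\le0.06H$ if $y_i=2$.

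Let $\bar y$ exchange the symbols $1$ and $2$. The difference of the approximants of $f_y$ and $f_{\bar y}$ is positive at $\pi_i$ when $y_i=1$ and negative when $y_i=2$. Thus $W$ realizes every sign pattern on $m$ points, and $\dim W\ge m\ge c\log H$. ∎
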